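# Efficient One-bit Compressive Sensing for Every Positively Correlated Link, with Statistical Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust one-bit compressive sensing, Gaussian measurements of a sparse vector are turned into bits by a link function that is only assumed to correlate positively with its argument. For each such link, a closed-form estimator reaches error $\epsilon$ from $O(s\log n/\epsilon^2)$ bits. We ask how much better an efficient algorithm can do for a given link, and answer in terms of an explicit *information profile* $\mathcal I(\delta)$.

First, given enough bits to initialize, a polynomial-time algorithm reaches error $\epsilon$ if the profile exceeds the effective sparsity by a polylogarithmic factor at *every* scale $\delta\in[\epsilon,1/2]$. It needs no knowledge of the link when $\epsilon\ge1/s$. Second, if the profile falls a polylogarithmic factor below the effective sparsity at *one* such scale, and $s$ is at least polylogarithmic, then polynomially many statistical queries cannot reach error $\epsilon$. The bounds cover passive and adaptive sampling, and exact and approximate sparsity. They match up to logarithms when the correlation of the link is at least inverse polylogarithmic.

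Finally, assuming that continuous LWE is hard, we give links for which the closed-form estimator is nearly optimal among all polynomial-time algorithms, although exhaustive search is more accurate by an arbitrary polynomial factor.

## 1. Introduction

One-bit compressive sensing seeks the direction of a sparse vector $\mathbf x_*\in\mathbb R^n$ from one bit per linear measurement (Boufounos & Baraniuk, 2008). In the robust model of Plan & Vershynin (2013), the bit $y$ attached to a Gaussian vector $\mathbf u$ has mean $\theta(\mathbf x_*^\top\mathbf u)$. The link $\theta$ need not be monotone or continuous.

Zhang, Yi & Jin (2014) proved that thresholding the average of $y\mathbf u$ recovers an $s$-sparse vector from $O(s\log n/\epsilon^2)$ bits for every such link. For known noise such as random sign flips, they also showed that choosing which bits to request improves the dependence on $\epsilon$. These two results raise a general question: *for a given link, how many bits does an efficient algorithm need, and when does adaptivity help?* Our contributions are as follows.

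- We give an efficient algorithm whose cost for each link is set by the least informative scale between $\epsilon$ and $1/2$, plus an initialization cost. Depending on the link, the passive cost ranges from $s/\epsilon^2$ down to $s\,\mathrm{polylog}(n/\epsilon)$.
- For $s$ at least polylogarithmic, we prove that the same scale is a barrier for statistical query algorithms. This holds for every link and every pair of budgets for vectors and bits.
- We show that the barrier can be purely computational. Under a lattice assumption, some links with constant correlation limit polynomial-time algorithms to error of order $\sqrt{s/m}$ from $m$ passive measurements, while exhaustive search is polynomially more accurate.

## 2. Related Work

Rates faster than $1/\epsilon^2$ have mainly been proved for links that agree in sign with their argument. For noiseless signs, efficient algorithms use $\tilde O(s/\epsilon)$ bits for sparse vectors (Matsumoto & Mazumdar, 2022) and $\tilde O(s/\epsilon^3)$ for approximately sparse ones (Chen & Yuan, 2024). Chen, Mazumdar & Yuan (2026) give nearly matching lower bounds for the latter. Under bounded noise, active learning makes the number of labels polylogarithmic in $1/\epsilon$ (Zhang, Shen & Awasthi, 2020; Zhang & Li, 2021). These analyses rely on a decision boundary, which a general link does not have.

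For general links, Damian et al. (2024) show that the *generative exponent* governs the cost of finding a vector correlated with $\mathbf x_*$. Their upper bound pays $n/\epsilon^2$ for refinement. In our model the exponent is one, and both the speedups and the barriers lie in the refinement.

The closest idea comes from approximate message passing. For a fixed link, with $m/n$ fixed as $n\to\infty$, its error stops at the first fixed point of a recursion driven by a smoothed Fisher information, possibly short of the Bayes error (Barbier et al., 2019). In that limit it is optimal among first-order methods with a bounded number of iterations (Celentano et al., 2020). Our passive profile is this Fisher information, rescaled, and the picture of a first barrier is theirs. Our bounds are non-asymptotic and uniform over links. They allow vanishing error, sublinear sparsity and adaptive sampling, and the lower bound covers all statistical query algorithms. Smoothed Fisher information also appears in location estimation (Gupta et al., 2022).

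Boufounos (2012) showed that periodic quantizers can be very informative. Song et al. (2021) used continuous LWE (Bruna et al., 2021) to prove that rapidly oscillating periodic links are hard to learn even weakly. Positive correlation makes weak learning easy, so our reduction must tolerate substantial leakage about $\mathbf x_*$. We use the lossy-matrix idea from leakage-resilient cryptography (Goldwasser et al., 2010).

**Table 1.** Bits needed for exactly sparse vectors, up to logarithms and constants depending on $p$ or $\alpha$. Each entry is achieved by Theorem 1 with a known link and is necessary in the sense of Theorem 2. The upper bounds in the first two rows and the last row were known. Section 5 gives the calculations.

| Link $\theta(g)$ | Passive | Adaptive |
|---|---|---|
| $\frac12\sin g$ | $s/\epsilon^2$ | $s/\epsilon^2$ |
| $(1-2p)\,\mathrm{sign}(g)$, $p<1/2$ | $s/\epsilon$ | $s$ |
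| $\frac{1-2^{-\alpha}}2\sum_{i\ge0}2^{-\alpha i}\sin(2^ig)$, $0<\alpha<1$ | $s/\epsilon^{2\alpha}$ | $s/\epsilon^{2\alpha}$ |
| $\frac14\sum_{i\ge0}(i+1)^{-2}\sin(2^ig)$ | $s$ | $s$ |
| $\frac14(\sin g+\sin\Omega g)$, $\epsilon\ge1/\Omega$ | $s/\epsilon^2$ | $s/\epsilon^2$ |

## 3. An Algorithm and Lower Bounds for 1-bit CS

### 3.1. Preliminaries

Let $\mathbf u\sim\mathcal N(0,I_n)$ and $y\in\{\pm1\}$ satisfy
$$\mathrm E[y\mid\mathbf u]=\theta(\mathbf x_*^\top\mathbf u),\qquad \lambda:=\mathrm E_{g\sim\mathcal N(0,1)}[g\theta(g)]>0,$$
where $\theta:\mathbb R\to[-1,1]$ is measurable and $\|\mathbf x_*\|_2=1$. Different measurements are independent. The letters $c,C$ denote positive absolute constants.

Let $4\le s\le n$. We assume $\mathbf x_*\in\Sigma$ and treat two cases together, each with an effective sparsity $s_\delta$:

- *exactly sparse:* $\Sigma=\{\mathbf x:\|\mathbf x\|_0\le s\}$ and $s_\delta=s$;
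- *approximately sparse:* $\Sigma=\{\mathbf x:\|\mathbf x\|_1\le\sqrt s\}$ and $s_\delta=\min(n,s/\delta^2)$.

An algorithm with *budget* $(N,M)$ draws at most $M$ vectors and requests the bits of at most $N\le M$ of them, possibly adaptively. The passive setting is $N=M=m$.

For $0<\delta\le1/2$ and $z\sim\mathcal N(0,1)$, define
$$q_\delta(y|a)=\frac{1+y\,\mathrm E\,\theta(a+\delta z)}2,\qquad f_\delta(a)=\mathrm E[z\,\theta(a+\delta z)],\qquad j_\delta(a)=\sum_{y=\pm1}\frac{f_\delta(a)^2}{4q_\delta(y|a)}.$$
An estimate with error about $\delta$ splits $\mathbf x_*^\top\mathbf u$ into a known part $a$ and an unknown part $\delta z$. Then $j_\delta(a)\in[0,1]$ is the squared correlation between $y$ and $z$ given $a$. We call the link *known* if $q_\delta$ and $f_\delta$ can be evaluated.

With $a\sim\mathcal N(0,1-\delta^2)$, the **information profile** is
$$\mathcal I(\delta)=\sup\big\{\mathrm E[\chi(a)j_\delta(a)]:\ 0\le\chi\le M,\ \mathrm E\chi(a)\le N\big\}.\tag{1}$$
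Thus the $N$ bits are spent where $j_\delta$ is largest. In the passive setting, $\mathcal I(\delta)=m\,\mathrm Ej_\delta(a)$. Scaling both budgets scales $\mathcal I$ by the same factor.

### 3.2. A Multiscale Algorithm

Let $L=\lceil C_0\log(nM/\epsilon)\rceil$ for a sufficiently large absolute constant $C_0$. Each stage has a scale $\delta$ and a current unit vector $\mathbf w$. Put $\rho=\sqrt{1-\delta^2}$ and $\Pi=I-\mathbf w\mathbf w^\top$. For each vector $\mathbf u$, draw an independent $\xi\sim\mathcal N(0,1)$ and set
$$a=\rho^2\mathbf w^\top\mathbf u+\rho\delta\xi,\qquad \zeta=(\mathbf w^\top\mathbf u-a)/\delta.\tag{2}$$
The added noise smooths the link at a scale that the algorithm controls.

Cover $[-L,L]$ by consecutive *blocks* of length $\delta/L$ contained in $[-L-1,L+1]$. Split each block into $L^3$ *windows* of length $h=\delta/L^4$. There are $B\le3L^5/\delta$ windows. Write $\pi_W=\Pr(a\in W)$. A *cell* is a pair $(W,y)$.

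Rates $(\chi_W)$ are *feasible* if $0\le\chi_W\le M$ and $\sum_W\chi_W\pi_W\le N$. A *batch with rates $\chi$* draws $M_1=\lfloor M/(10L)\rfloor$ fresh vectors and requests the bit with probability $\chi_W/M$ when $a\in W$. Vectors outside all windows are skipped.

A *table* assigns numbers $(\hat p_{W,y},\hat\psi_{W,y})$ to some cells, called *kept*, and zeros to the others. Its *value* is
$$\max_{\chi\text{ feasible}}\ \sum_W\chi_W\pi_W\sum_y\hat p_{W,y}\hat\psi_{W,y}^2,\tag{3}$$
which is a fractional knapsack problem. We build the table by one of two rules.

**Rule A (known link).** In each block, discard the first and last windows. Among the rest, choose the window $W$ whose center $a_W$ maximizes $|f_\delta|$. Keep $(W,y)$ if both $|f_\delta(a_W)|$ and $q_\delta(y|a_W)$ are at least $e^{-L}$. Set $\hat p=q_\delta(y|a_W)$ and $\hat\psi=yf_\delta(a_W)/(2\hat p)$.

**Rule B (unknown link).** Draw a pilot batch with rates $\chi_W=\min(M,N/(B\pi_W))$. Let $\bar n_W=M_1\chi_W\pi_W/M$. Let $n_{W,y}$ be the number of requested measurements in the cell, and $\bar\zeta_{W,y}$ their average value of $\zeta$. Keep the cell if $n_{W,y}\ge L^2$ and $n_{W,y}\bar\zeta_{W,y}^2\ge L^3$. Set $\hat p=n_{W,y}/\bar n_W$ and $\hat\psi=\bar\zeta_{W,y}$.

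> **Algorithm 1.** Multiscale one-bit recovery
>
> 1. Compute $\mathbf x_1$ by the closed-form estimator of Zhang et al. (2014) from $\lfloor N/2\rfloor$ measurements.
> 2. For $k=1,\dots,K=\lfloor\log_2(1/\epsilon)\rfloor$, with $\delta=2^{-k}$ and $\mathbf w=\mathbf x_k$:
>    - Build a table, and draw a fresh batch with rates attaining (3).
>    - For each requested measurement $i$, let $\omega_i$ be the entry $\hat\psi$ of its cell. Compute
>    $$\tilde{\mathbf x}=\mathbf w+\delta\,\frac{\sum_i\omega_i\Pi\mathbf u_i}{\sum_i\omega_i^2}.$$
>    - Normalize a nearest point to $\tilde{\mathbf x}$ in $\Sigma$ to obtain $\mathbf x_{k+1}$.
> 3. Output $\mathbf x_{K+1}$. Stop early if the budget would be exceeded or a denominator vanishes.

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $N\ge sL^{28}/\lambda^2$. Suppose that either*

1. *the link is known and $\mathcal I(\delta)\ge s_\delta L^{28}$ for all $\delta\in[\epsilon,1/2]$; or*
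2. *the link is unknown and $\mathcal I(\delta)\ge(s_\delta+1/\delta)L^{28}$ for all $\delta\in[\epsilon,1/2]$.*

*Then Algorithm 1 has budget $(N,M)$, runs in time $\mathrm{poly}(n,M,1/\epsilon)$, and has error at most $\epsilon$ with probability at least $1-1/n$.*

**Remark.** We have $1/\delta\le s_\delta$ when $\delta\ge1/s$, and in the approximately sparse case when $\delta\ge1/n$. In these ranges the two conditions differ by at most a factor of two. We have not optimized the exponent of $L$.

### 3.3. A Lower Bound for Every Link

We use a statistical query model that combines the variance-sensitive oracle of Feldman et al. (2017) with the filters of Balcan & Feldman (2013). An *$(N,M)$-query* consists of a filter $\chi(\mathbf u)\in[0,1]$ with $\mathrm E\chi\le N/M$ and a function $\phi(\mathbf u,y)\in[-1,1]$. A valid answer is any number within
$$\sqrt{\mathrm E[\chi\phi^2]/M}+1/M\tag{4}$$
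of $\mathrm E[\chi\phi]$. This is the accuracy that Bernstein's inequality gives when the whole budget is spent on one average. Queries may depend on earlier answers, and computation between queries is unrestricted. Up to clipping, the closed-form estimator and Algorithm 1 use the bits only through such averages, with $\xi$ regarded as an extra coordinate.

**Theorem 2.** *Fix any link, any $\delta\in(0,1/2]$ and $Q\ge1$. Let $D=\lceil3\log(100MQ)\rceil$, and suppose that*
$$s_\delta\ge CD^5\qquad\text{and}\qquad\mathcal I(\delta)\le c\,s_\delta/D^4 .$$
*For every randomized algorithm that knows the link and makes at most $Q$ $(N,M)$-queries, there are a unit vector $\mathbf x_*\in\Sigma$ and a valid oracle for which its error exceeds $\delta$ with probability at least $0.9$.*

**Corollary 1.** *In the passive setting, let*
$$m_*(\epsilon)=\sup_{\epsilon\le\delta\le1/2}\frac{s_\delta}{\mathrm Ej_\delta(a)} .$$
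*For a known link, error $\epsilon$ is achievable in polynomial time if $m\ge L^{28}(m_*(\epsilon)+s/\lambda^2)$. It is not achievable with $Q$ $(m,m)$-queries if $m<c\,m_*(\epsilon)/D^4$ and $s\ge CD^5$.*

**Remark.** Since $\mathcal I\le N$, the profile condition already forces $N\ge sL^{28}$. Hence, when $1/\lambda$ is polylogarithmic, $Q$ is polynomial and $s\ge CD^5$, Theorems 1 and 2 match up to polylogarithmic factors in the budgets, with no loss in $\epsilon$.

### 3.4. The Barrier Can Be Purely Computational

The profile may be large at a fine scale that is hidden behind a barrier. Exhaustive search can still exploit that scale. To rule out all polynomial-time algorithms, we use the following assumption.

**A1 (continuous LWE).** *Fix any constant $b>0$ and let $\beta=\ell^{-b}$. For a hidden uniformly random unit vector $\mathbf v\in\mathbb R^\ell$, consider samples $(\mathbf u,\ \ell\,\mathbf v^\top\mathbf u+e\bmod1)$, where $\mathbf u\sim\mathcal N(0,I_\ell)$ and $e\sim\mathcal N(0,\beta^2)$. No polynomial-time algorithm distinguishes these, with non-negligible advantage, from samples whose second entry is independent and uniform on $[0,1)$.*

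Bruna et al. (2021) derive A1 from the worst-case quantum hardness of approximating the shortest vector problem (GapSVP) within polynomial factors.

**Theorem 3.** *Let $\theta(g)=\frac14(\sin g+\sin\Omega g)$ with $\Omega\ge10$, so that $\lambda\ge0.15$. Let $\mathbf x_*$ be exactly sparse.*

1. *From $Cs\log(n\Omega)$ passive measurements, exhaustive search has error at most $1/\Omega$ with probability at least $1-1/n$.*
2. *Assume A1. Let $n,N,M,\Omega$ be polynomially bounded, efficiently computable functions of $s$, with $N\ge s$ and $\Omega\ge Cs\sqrt M$. Let $\mathbf x_*$ be uniform on the unit sphere of the first $s$ coordinates. Then every polynomial-time algorithm with budget $(N,M)$ has error at least*
$$c\sqrt{\frac{s}{N\log(eM/N)}}$$
*with probability $1-o(1)$ as $s\to\infty$.*

**Remark.** The closed-form estimator has error $O(\sqrt{s\log n/N})$. For these links it is therefore optimal up to logarithms among polynomial-time algorithms, adaptive ones included. Yet $1/\Omega$ can be an arbitrarily small inverse polynomial.

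## 4. Analysis

### 4.1. Proof of Theorem 1

We show by induction that the stage with scale $\delta$ starts with
$$\|\mathbf w-\mathbf x_*\|_2\le r:=\delta/L^5.\tag{5}$$

By Theorem 1 of Zhang et al. (2014), soft-thresholding $m^{-1}\sum_i y_i\mathbf u_i$ at level $C\sqrt{L/m}$ and normalizing gives error at most $C(sL/(\lambda^2m))^{1/4}$, with probability $1-e^{1-L}$, whenever $\|\mathbf x_*\|_1\le\sqrt s$. This covers both signal classes and gives (5) for $k=1$.

Now assume (5), and condition on the earlier stages. Put $\tau=\mathbf w^\top\mathbf x_*$, so that $1-\tau\le r^2/2$ and $\|\Pi\mathbf x_*\|_2\le r$. With a fresh $\xi'\sim\mathcal N(0,1)$, define
$$\tilde a=\tau a+\rho\|\Pi\mathbf x_*\|_2\,\xi',\qquad p_{W,y}=\Pr(y\mid a\in W),\qquad \psi_{W,y}=\frac{y\,\mathrm E[f_\delta(\tilde a)\mid a\in W]}{2p_{W,y}}.$$
Call a cell *regular* if $p_{W,y}\ge e^{-L}/2$.

**Lemma 1.** *We have $p_{W,y}=\mathrm E[q_\delta(y|\tilde a)\mid a\in W]$. Conditionally on a cell,*
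$$\mathrm E[\Pi\mathbf u]=\psi_{W,y}\Pi\mathbf x_*/\delta,\qquad\mathrm E\zeta=\tau\psi_{W,y}.$$
*Conditionally on a regular cell, $\zeta$ and each coordinate of $\Pi\mathbf u$ have sub-gaussian norm at most $C\sqrt L$. In particular, $\psi_{W,y}^2\le CL$.*

Call a table *sound* if each kept cell satisfies
$$\hat p\ge e^{-L},\qquad p\ge\hat p/2,\qquad|\psi-\hat\psi|\le|\hat\psi|/20.$$

**Lemma 2.** *Rule A gives a sound table of value at least $c(\mathcal I(\delta)-1)/L^3$.*

**Lemma 3.** *With probability $1-CBe^{-L}$, Rule B gives a sound table of value at least $c(\mathcal I(\delta)-1)/L^3-CL^{10}/\delta$.*

In either case of the theorem, we thus have a sound table of value at least $s_\delta L^{24}$.

Let $S=\sum_i\omega_i^2$. Soundness and $M_1\ge M/(20L)$ give $\mathrm ES\ge s_\delta L^{23}/40$. The $M_1$ vectors contribute independent terms in $[0,CL]$. By the Chernoff bound, $S\ge s_\delta L^{23}/80$ with probability $1-e^{-L}$.

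Condition on which bits were requested and on their cells. The corresponding vectors are independent, and Lemma 1 gives
$$\tilde{\mathbf x}=\mathbf w+\kappa\,\Pi\mathbf x_*+\mathbf e,\qquad|\kappa-1|\le1/20,$$
where $\mathbf e$ is centered. By the Hoeffding inequality for sub-gaussian variables, $\|\mathbf e\|_\infty\le C\delta L/\sqrt S$ with probability $1-Cne^{-L}$. Since $\mathbf x_*=\tau\mathbf w+\Pi\mathbf x_*$, we also have
$$\|\tilde{\mathbf x}-\mathbf x_*-\mathbf e\|_2\le r^2/2+r/20.$$

Let $\mathbf x_*+\Delta$ be the chosen nearest point of $\Sigma$. Then $\|\Delta\|_2^2\le2\Delta^\top(\tilde{\mathbf x}-\mathbf x_*)$.

Suppose that $\|\Delta\|_2>r/4$. In the exactly sparse case, $\|\Delta\|_1\le\sqrt{2s}\|\Delta\|_2$. In the approximately sparse case, $\|\Delta\|_1\le\min(\sqrt n\|\Delta\|_2,2\sqrt s)$. Either way, $\|\Delta\|_1\le8L^5\sqrt{s_\delta}\|\Delta\|_2$. Therefore
$$\|\Delta\|_2\le r^2+r/10+CrL^{11}\sqrt{s_\delta/S}<r/4,$$
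a contradiction. Normalization at most doubles the distance to a unit vector, so $\|\mathbf x_{k+1}-\mathbf x_*\|_2\le r/2$. This completes the induction, and the final error is at most $2^{-K-1}\le\epsilon$.

There are at most $2K\le2L$ batches. Each requests at most $N/(10L)$ bits in expectation, and hence at most $N/(5L)$ with probability $1-e^{-L}$. Both budgets therefore suffice. All failure probabilities sum to at most $1/n$ when $C_0$ is large. Projection onto $\Sigma$ is hard or soft thresholding, so the running time is as claimed. ∎

### 4.2. Proof of Theorem 2

We apply the hidden-direction method of Diakonikolas et al. (2017) to a perturbation of a known vector. Let $d=\lfloor s_\delta/16\rfloor$. Let $\mathbf v$ have independent uniform entries $\pm1/\sqrt d$ in coordinates $2,\dots,d+1$, and zeros elsewhere. Set
$$\mathbf x_{\mathbf v}=\sqrt{1-4\delta^2}\,\mathbf e_1+2\delta\mathbf v .$$
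This unit vector lies in $\Sigma$. In the approximately sparse case, this is because $\|\mathbf x_{\mathbf v}\|_1\le1+\sqrt s/2\le\sqrt s$.

Let $P_{\mathbf v}$ be the law of $(\mathbf u,y)$ for this target. Let $P_0$ have the same law of $(u_1,y)$, which does not depend on $\mathbf v$, with $\mathbf z=(0,u_2,\dots,u_n)$ Gaussian and independent of $(u_1,y)$.

**Lemma 4.** *Fix a query and let $A=\mathrm E_0[\chi\phi^2]$. For all but a $2e^{-D}$ fraction of $\mathbf v$,*
$$|\mathrm E_{\mathbf v}[\chi\phi]-\mathrm E_0[\chi\phi]|\le\tfrac14\big(\sqrt{A/M}+1/M\big).\tag{6}$$

Apply the lemma to both $\phi$ and $\phi^2$. If $A\ge1/M$, the second application gives $\mathrm E_{\mathbf v}[\chi\phi^2]\ge A/2$. If $A<1/M$, the right side of (6) is below $1/M$. In both cases, $\mathrm E_0[\chi\phi]$ is a valid answer under $P_{\mathbf v}$ for all but a $4e^{-D}$ fraction of $\mathbf v$.

Let the oracle return this value whenever it is valid, and the exact value otherwise. Fix the coins of the algorithm. Except for a $4Qe^{-D}$ fraction of $\mathbf v$, the algorithm behaves as it does under $P_0$ and outputs a fixed vector.

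If that vector is within $\delta$ of $\mathbf x_{\mathbf v}$, then $\mathbf v$ lies in a fixed ball of radius $1/2$. It then has inner product at least $\sqrt3/2$ with a fixed unit vector. By Hoeffding's inequality, this has probability at most $e^{-3d/8}$. Averaging over the coins and over $\mathbf v$ proves the theorem. ∎

### 4.3. Proof of Theorem 3

Part 1 is a special case of the next lemma.

**Lemma 5.** *Let $\theta(g)=\sum_ib_i\sin(\Omega_ig)$ with $b_i,\Omega_i>0$ and $\sum_ib_i\le1/2$. Suppose that one term has amplitude $b$ and frequency $\Omega$, that all other frequencies differ from $\Omega$ by at least $\Omega/2$, and that $e^{-\Omega^2/8}\le b/100$. Then $Cs\log(n\Omega)/b^2$ passive measurements determine an exactly sparse $\mathbf x_*$ within $1/\Omega$, with probability at least $1-1/n$.*

For part 2, we may take $n=s$, since the other coordinates can be simulated. Generate each measurement by first tossing a fair coin. A *slow* bit has mean $\frac12\sin(\mathbf x_*^\top\mathbf u)$, and a *fast* bit has mean $\frac12\sin(\Omega\mathbf x_*^\top\mathbf u)$. Put
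$$\delta^2=\frac{c_1s}{N\log(eM/N)}\in[c_1s/M,\ c_1],$$
for a small constant $c_1$. Say that the algorithm *succeeds* if its error is at most $\delta/10$.

**Step 1: replacing the fast vectors.** Let $\ell=\lceil s/2\rceil$ and $k=\lfloor s/2\rfloor$. Choose the exponent in A1 so large that $M\Omega s^2\beta=o(1)$. Let $\mu$ be the law of $g\sim\mathcal N(0,1)$ conditioned on $\mathrm{dist}(\ell g+e,\mathbb Z)\le\beta$, where $e\sim\mathcal N(0,\beta^2)$. This event has probability at least $\beta$, so $\mu$ can be sampled efficiently.

Choose one uniformly random orthonormal basis $\mathbf b_1,\dots,\mathbf b_s$. In experiment $H_i$, the fast vectors have independent coordinates in this basis. The first $i$ have law $\mu$, and the others are standard Gaussian. Slow vectors remain Gaussian. Thus $H_0$ is the true experiment.

We use the hybrid argument of Bruna et al. (2021). Given samples from A1, retain the vectors whose second entry is within $\beta$ of an integer. These are either Gaussian, or have law $\mu$ in one hidden direction and are Gaussian in the others. For $i<k$, append $i$ coordinates from $\mu$ and $s-\ell-i$ Gaussian coordinates, and apply one common random rotation. The result is the fast vectors of $H_i$ or of $H_{i+1}$.

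A distinguisher can choose $\mathbf x_*$ itself, generate all bits, run the algorithm and check success. By A1, the success probabilities in $H_0$ and $H_k$ differ by $o(1)$. We now fix the basis and show that success in $H_k$ is unlikely for every algorithm.

**Step 2: an ideal experiment.** Let $\eta=2\pi\ell/\Omega$, and let $\Lambda$ be the lattice generated by $\eta\mathbf b_1,\dots,\eta\mathbf b_k$. Write $[\mathbf g]$ for the representative of $\mathbf g$ modulo $\Lambda$ whose first $k$ coordinates lie in $[0,\eta)$.

The ideal experiment uses the vectors of $H_k$ and a target $\mathbf g\sim\mathcal N(0,I_s/s)$. Slow bits have mean $\frac12\sin(\mathbf g^\top\mathbf u)$, and fast bits have mean $\frac12\sin(\Omega[\mathbf g]^\top\mathbf u)$.

The event $\mathcal E=\{|\|\mathbf g\|_2-1|\le\beta\}$ has probability at least $c\beta$. Given $\mathcal E$, the vector $\mathbf x_*=\mathbf g/\|\mathbf g\|_2$ is uniform on the sphere. With probability $1-o(1)$, all vectors have norm at most $s^{3/2}$, and all fast vectors satisfy $\mathrm{dist}(\ell\,\mathbf b_i^\top\mathbf u,\mathbb Z)\le2s\beta$ for $i\le k$. Moreover, on $\mathcal E$,
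$$\Omega(\mathbf g-[\mathbf g])^\top\mathbf u=2\pi\sum_{i\le k}t_i\,\ell\,\mathbf b_i^\top\mathbf u$$
for integers $|t_i|\le\Omega$. So every ideal mean is within $C\Omega s^2\beta$ of the corresponding mean in $H_k$.

Couple all $M$ bits in the two experiments. Since $\beta=o(\delta)$, the output $\hat{\mathbf x}$ satisfies
$$\Pr_{H_k}(\text{success})\le\frac C\beta\Pr_{\rm ideal}\big(\|\hat{\mathbf x}-\mathbf g\|_2\le\delta/9\big)+o(1).\tag{7}$$

**Step 3: lattice shifts.** The assumption on $\Omega$ gives $\eta\le\delta/\sqrt k$. Hence some multiple of $\eta$ lies in $[\delta/(2\sqrt k),\delta/\sqrt k]$. Use it to scale a Gilbert–Varshamov code in $\{0,1\}^k$ with distance $k/4$. This gives $e^{k/8}$ vectors $\boldsymbol\nu\in\Lambda$ of norm at most $\delta$, pairwise at least $\delta/4$ apart.

The events $\|\hat{\mathbf x}-\mathbf g-\boldsymbol\nu\|_2\le\delta/9$ are disjoint. Fix a $\boldsymbol\nu$ whose event has probability at most $e^{-k/8}$.

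Let $T$ comprise the vectors, their types, the coins of the algorithm and the requested bits. Let $P$ and $P'$ be the laws of $(\mathbf g,T)$ and $(\mathbf g+\boldsymbol\nu,T)$. We bound $\mathrm E_{P'}(dP/dP')^2$ by conditioning successively on the target, the vectors and the requested bits.

- The prior contributes a factor $e^{s\|\boldsymbol\nu\|_2^2}$.
- A fast bit contributes $1$, because its law is invariant under $\Lambda$.
- A slow bit contributes at most $1+(\boldsymbol\nu^\top\mathbf u)^2/3$.

At most $N$ bits are requested. Put $t=4\log(eM/N)$. Any sum of at most $N$ slow terms $(\boldsymbol\nu^\top\mathbf u_i)^2$ is bounded by $N\delta^2t+\sum_{i\text{ slow}}((\boldsymbol\nu^\top\mathbf u_i)^2-\delta^2t)_+$. For standard Gaussian $z$ and small $\delta$,
$$\mathrm Ee^{\delta^2(z^2-t)_+/3}\le1+\delta^2\,\mathrm E\big[z^2e^{z^2/8}1_{z^2>t}\big]\le1+C\delta^2e^{-t/4}.$$
Consequently,
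$$\mathrm E_{P'}(dP/dP')^2\le\exp(s\delta^2+CN\delta^2t)\le e^{Cc_1s}.$$
By Cauchy–Schwarz, the ideal probability in (7) is at most $(e^{Cc_1s-k/8})^{1/2}\le e^{-cs}$ for small $c_1$. Since $1/\beta$ is polynomial in $s$, (7) is $o(1)$. ∎

### 4.4. Proof of Lemma 1

By (2), the Gaussian variables $a\sim\mathcal N(0,\rho^2)$, $\zeta\sim\mathcal N(0,1)$ and $\Pi\mathbf u$ are uncorrelated, hence independent. Also,
$$\mathbf x_*^\top\mathbf u=\tau a+\tau\delta\zeta+(\Pi\mathbf x_*)^\top\mathbf u .$$
Given $a$, this has variance $\sigma^2=\delta^2+\rho^2\|\Pi\mathbf x_*\|_2^2$ and the same law as $\tilde a+\delta z$. The formula for $p_{W,y}$ follows.

Let $\theta_\sigma(t)=\mathrm E\theta(t+\sigma z)$. Then $\delta\theta_\sigma'(\tau a)=\mathrm E[f_\delta(\tilde a)\mid a]$. Regressing $\Pi\mathbf u$ and $\zeta$ on $\mathbf x_*^\top\mathbf u-\tau a$ gives
$$\mathrm E[\theta(\mathbf x_*^\top\mathbf u)\Pi\mathbf u\mid a]=\theta'_\sigma(\tau a)\Pi\mathbf x_*,\qquad\mathrm E[\theta(\mathbf x_*^\top\mathbf u)\zeta\mid a]=\tau\delta\,\theta'_\sigma(\tau a).$$
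Since $\Pr(y\mid\mathbf u)=(1+y\theta(\mathbf x_*^\top\mathbf u))/2$, Bayes' rule yields the conditional means.

Finally, let $X$ be $\zeta$ or a coordinate of $\Pi\mathbf u$. Given a regular cell, $\Pr(|X|>t)\le4e^{L-t^2/2}$, which gives the sub-gaussian bound. ∎

### 4.5. Proof of Lemma 2

Write $f=f_\delta$ and $q(\cdot)=q_\delta(y|\cdot)$. We first record three estimates that hold for every link.

Shifting a Gaussian density and separating the event $|z|>L$ gives
$$q(a')\le e^{L|a-a'|/\delta}q(a)+e^{-3L}\qquad\text{for }|a-a'|\le\delta.\tag{8}$$

Next, $yf(a)=\mathrm E[z(1+y\theta(a+\delta z))]$. Hölder's inequality gives $|f|\le3q^{3/4}$, and so
$$f^2/q\le C\min(q^{1/2},|f|^{2/3}).\tag{9}$$

Finally, $\delta^if^{(i)}(a)=\mathrm E[\mathrm{He}_{i+1}(z)\theta(a+\delta z)]$, where $\mathrm{He}$ denotes the Hermite polynomials. Its absolute value is at most $\sqrt{(i+1)!}$. On a block $H$, therefore, $f$ is within $e^{-3L}$ of its Taylor polynomial of degree $L$.

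Markov's inequality states that a polynomial $P$ of degree $L$ satisfies $\max_H|P'|\le2L^2\max_H|P|/|H|$. With $F=\max_H|f|$, it gives
$$|f(a)-f(a')|\le4F/L+3e^{-3L}\qquad\text{for }a,a'\in H,\ |a-a'|\le2h.\tag{10}$$
Every point of $H$ is within $2h$ of the center of an interior window. So the chosen window satisfies
$$F\le2|f(a_W)|+6e^{-3L}.\tag{11}$$

**Soundness.** Let $(W,y)$ be kept and let $a\in W$. By (5), $|\tilde a-a|\le h$ whenever $|\xi'|\le L/2$, an event of probability at least $1-e^{-3L}$. On this event, $\tilde a\in H$ and $|\tilde a-a_W|\le2h$.

By (8), (10) and (11), $q(\tilde a)$ and $f(\tilde a)$ then equal their values at $a_W$ up to factors $1+O(1/L)$. The exceptional event is negligible because $|f|,q\le1$, while the values at $a_W$ have magnitude at least $e^{-L}$. Thus $p=\hat p(1+O(1/L))$ and $\psi=\hat\psi(1+O(1/L))$.

**Value.** Let $W$ be the chosen window of $H$, and let $a\in H$. If $(W,y)$ is kept, (8) and (11) give $f(a)^2/q(a)\le C\hat p\hat\psi^2$. Otherwise, they show that $q(a)$ or $|f(a)|$ is at most $3e^{-L}$, and (9) applies. Hence
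$$j_\delta(a)\le C\sum_y\hat p_{W,y}\hat\psi_{W,y}^2+Ce^{-L/2}.$$

Given $\chi$ admissible in (1), set $\chi_W=\mathrm E[\chi(a)\mid a\in H]$ for the chosen windows and zero elsewhere. These rates are feasible. The density of $a$ varies by at most a constant factor on each block, so $\pi_W\ge c\Pr(a\in H)/L^3$. The additive errors and the region $|a|>L$ contribute at most $CMe^{-L/2}\le1$ to (1). The bound on the value follows. ∎

### 4.6. Proof of Lemma 3

By the Chernoff bound, Lemma 1 and Hoeffding's inequality, with probability $1-CBe^{-L}$ we have
$$|n_{W,y}-\bar n_Wp|\le\bar n_Wp/2+CL$$
for every cell, and
$$|\bar\zeta_{W,y}-\tau\psi|\le CL/\sqrt{n_{W,y}}$$
for every nonempty regular cell.

For a kept cell, $n_{W,y}\ge L^2$ gives $p\ge\hat p/2$ and $\hat p\ge1/M\ge e^{-L}$. The cell is therefore regular. The second test in Rule B then gives $|\hat\psi-\tau\psi|\le C|\hat\psi|/\sqrt L$. So the table is sound.

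Now consider a regular cell with $\bar n_Wp\psi^2\ge L^4$. Since $\psi^2\le CL$, we have $\bar n_Wp\ge cL^3$. Thus $n_{W,y}\ge\bar n_Wp/3$ and $\bar\zeta_{W,y}=\psi(1+O(1/L))$. The cell is kept, and $\hat p\hat\psi^2\ge p\psi^2/4$.

Every other regular cell has
$$p\psi^2<\frac{L^4}{\bar n_W}\le20L^5\Big(\frac1{M\pi_W}+\frac BN\Big).$$
Under any feasible rates, such cells contribute at most $CL^5B\le CL^{10}/\delta$ to $\sum\chi_W\pi_Wp\psi^2$.

The cells kept by Rule A are regular, and on them $p\psi^2$ is at least a constant times the entry $\hat p\hat\psi^2$ of that rule. Using the optimal rates for Rule A and applying Lemma 2 completes the proof. ∎

### 4.7. Proof of Lemma 4

Let $\mathcal A$ be any set of vectors $\mathbf v$ with probability at least $e^{-D}$. It suffices to prove (6) with $P_{\mathbf v}$ replaced by its average over $\mathcal A$. We can then apply this to the two sets on which (6) fails, one for each sign.

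Let $t=\sqrt{1-4\delta^2}\,u_1$ and $p_0=P_0(y\mid u_1)$. Pairs $(u_1,y)$ with $p_0<1/(100M)$ have total probability at most $1/(100M)$ under each law. They contribute at most $1/(50M)$ to the difference. Call the other pairs *typical*, and fix one.

The likelihood ratio $dP_{\mathbf v}/dP_0$ is $R(\mathbf v^\top\mathbf z)$, where
$$R(z)=\frac{1+y\theta(t+2\delta z)}{2p_0}=1+\sum_{i\ge1}c_ih_i(z)$$
and the $h_i$ are the orthonormal Hermite polynomials. We have $0\le R\le100M$ and $\mathrm ER=1$, so $\sum_i c_i^2\le100M$.

**All orders are controlled by $j_\delta$.** With an independent standard Gaussian $z'$, let
$$\tilde R(z)=\mathrm E_{z'}R\big(\tfrac{\sqrt3}2z+\tfrac12z'\big)=\frac{q_\delta(y\,|\,t+\sqrt3\delta z)}{p_0},\qquad J=\mathrm E\frac{\tilde R'(z)^2}{\tilde R(z)}.$$
Direct differentiation gives
$$\sum_yp_0J=3\,\mathrm E_z\,j_\delta(t+\sqrt3\delta z).\tag{12}$$
The $i$-th Hermite coefficient of $\tilde R$ is $(3/4)^{i/2}c_i=\mathrm E[\tilde R'h_{i-1}]/\sqrt i$.

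Gaussian hypercontractivity states that $\|P\|_p\le(p-1)^{i/2}\|P\|_2$ for a polynomial $P$ of degree $i$ and $p\ge2$. Together with Cauchy–Schwarz and Hölder, it gives
$$(3/4)^ic_i^2\le J\,\mathrm E[\tilde Rh_{i-1}^2]\le J(100M)^{1/D}\|h_{i-1}\|_{2D}^2\le eJ(2D)^{i-1}.$$
Hence
$$c_i^2\le4J(3D)^{i-1}.\tag{13}$$

**Averaging over $\mathcal A$.** By Khintchine's inequality, every unit vector $\mathbf e$ satisfies
$$\big(\mathrm E_{\mathbf v\in\mathcal A}|\mathbf e^\top\mathbf v|^D\big)^{1/D}\le\varrho:=e\sqrt{D/d}.$$
The assumption $s_\delta\ge CD^5$ ensures that $3D^2\varrho\le1/4$.

Put $G_i(\mathbf z)=c_i\mathrm E_{\mathbf v\in\mathcal A}h_i(\mathbf v^\top\mathbf z)$. These functions are orthogonal, and
$$\|G_i\|_2^2=c_i^2\,\mathrm E_{\mathbf v,\mathbf v'\in\mathcal A}(\mathbf v^\top\mathbf v')^i.$$
The last expectation is at most $\varrho^{\min(i,D)}$. For $i=1$ it equals $\|\mathrm E_{\mathcal A}\mathbf v\|_2^2$, which is at most $\varrho^2$.

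Write $G=\sum_iG_i=G_{\le D}+G_{>D}$. By (13) and hypercontractivity,
$$\|G_{\le D}\|_D\le\sum_{i\le D}\big(4JD^i(3D)^{i-1}\varrho^{\max(i,2)}\big)^{1/2}\le C\sqrt{JD^4/s_\delta}.$$
Also, $\|G_{>D}\|_2^2\le100M\varrho^D$.

**Using the filter.** Let $\bar\chi=\mathrm E[\chi\mid u_1]$. By Hölder's inequality,
$$\mathrm E_{\mathbf z}[\chi G_{\le D}^2]\le\bar\chi^{1-2/D}\|G_{\le D}\|_D^2\le C(\bar\chi+e^{-D})JD^4/s_\delta .$$
The variable $a=t+\sqrt3\delta z$ in (12) has law $\mathcal N(0,1-\delta^2)$, and $M\,\mathrm E[\bar\chi\mid a]$ is admissible in (1). Integrating over the typical pairs therefore gives
$$M\,\mathrm E_0[\chi G^21_{\rm typical}]\le\frac{CD^4}{s_\delta}\big(\mathcal I(\delta)+Me^{-D}\big)+200M^2\varrho^D\le\frac1{16}.$$
By Cauchy–Schwarz, $|\mathrm E_0[\chi\phi G1_{\rm typical}]|\le\frac14\sqrt{A/M}$. Adding the contribution of the other pairs proves the lemma. ∎

### 4.8. Proof of Lemma 5

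Maximize the empirical mean of $y\sin(\Omega\mathbf x^\top\mathbf u)$ over a $1/(10\Omega)$-net of the $s$-sparse unit vectors. Such a net has size at most $(Cn\Omega)^s$. We use the identity
$$\mathrm E[\sin(\mathbf a^\top\mathbf u)\sin(\mathbf b^\top\mathbf u)]=\tfrac12\big(e^{-\|\mathbf a-\mathbf b\|_2^2/2}-e^{-\|\mathbf a+\mathbf b\|_2^2/2}\big).$$
The other frequencies contribute at most $b/400$ in absolute value. The population mean is thus at least $0.48b$ at the net point nearest to $\mathbf x_*$, and at most $0.31b$ at every net point farther than $1/\Omega$. By Hoeffding's inequality, all empirical means are within $b/20$ of their expectations with the stated probability. ∎

## 5. Examples

We compute the profile for the links of Table 1 and for one further link.

**Arbitrary links.** Since $\mathrm Ef_\delta(a)=\lambda\delta$ and $j_\delta\ge f_\delta^2$, the choice $\chi\equiv N$ gives $\mathcal I(\delta)\ge N\lambda^2\delta^2$. Up to logarithms, Theorem 1 with a known link is thus never worse than the rates $s/\epsilon^2$ and $s/\epsilon^4$ of the closed-form estimator.

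**Sign flips.** Here $f_\delta(a)=(1-2p)\sqrt{2/\pi}\,e^{-a^2/(2\delta^2)}$. By (9), $f_\delta^2\le j_\delta\le C|f_\delta|^{2/3}$. For fixed $p<1/2$, this gives $\mathcal I(\delta)\asymp\min(N,M\delta)$. Adaptivity helps because the information is concentrated on a $\delta$ fraction of the vectors.

**Sine series.** Let $\theta(g)=\sum_ib_i\sin(\Omega_ig)$ with $b_i,\Omega_i>0$ and $\sum_ib_i\le1/2$. Then $f_\delta(a)=\sum_iA_i\cos(\Omega_ia)$, where $A_i=b_i\Omega_i\delta e^{-\Omega_i^2\delta^2/2}$. Products of two cosines have nonnegative Gaussian means, and squares have mean at least $1/2$. Hence
$$\frac N2\sum_iA_i^2\le\mathcal I(\delta)\le\frac{4N}3\Big(\sum_iA_i\Big)^2.\tag{14}$$
For the first and third rows, the profile has order $N\delta^2$ and $N\delta^{2\alpha}$, respectively. For the fourth, it lies between $cN/\log^4(1/\delta)$ and $N$. For the last, it has order $N(\delta^2+\Omega^2\delta^2e^{-\Omega^2\delta^2})$, which is $O(N\delta^2)$ once $\delta\ge C\sqrt{\log\Omega}/\Omega$. In particular, for $\alpha<1/2$ the noisy link in the third row permits faster efficient passive recovery than noiseless signs.

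**A gap for one fixed link.** Take $b_i=1/(4i^2)$, $\Omega_1=1$ and $\Omega_{i+1}=2^{\Omega_i}$. Let $\epsilon=1/\Omega_i$ for large $i$. By Lemma 5, $O(i^4s\log(n/\epsilon))$ passive bits suffice for exhaustive search. At $\delta=\epsilon\log(1/\epsilon)$, however, (14) gives $\mathcal I(\delta)\le CN\epsilon^2\log^4(1/\epsilon)$. When $s\ge CD^5$, Theorem 2 therefore requires $N=\tilde\Omega(s/\epsilon^2)$ for statistical query algorithms. The gap in the dependence on $1/\epsilon$ is polylogarithmic versus quadratic, for a link that does not change with the dimension.

## 6. Conclusion and Future Work

For Gaussian one-bit sensing with a link whose correlation is not too small, the least informative scale above the target accuracy sets the cost of efficient recovery. A multiscale algorithm attains this cost up to logarithms. For at least polylogarithmic sparsity, statistical query algorithms cannot do substantially better. Under continuous LWE, neither can any polynomial-time algorithm for the links of Theorem 3.

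Three questions remain. Our logarithmic factors are large and could be reduced. We have not determined whether the term $1/\delta$ for unknown links is necessary. Finally, we do not know whether the lower bound for every link can be based on a standard cryptographic assumption.

## References

Balcan, M.-F. and Feldman, V. Statistical active learning algorithms. *NeurIPS*, 2013.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

Boufounos, P. T. Universal rate-efficient scalar quantization. *IEEE Transactions on Information Theory*, 2012.

Boufounos, P. T. and Baraniuk, R. G. 1-bit compressive sensing. *CISS*, 2008.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. *STOC*, 2021.

Celentano, M., Montanari, A., and Wu, Y. The estimation error of general first order methods. *COLT*, 2020.

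Chen, J., Mazumdar, A., and Yuan, M. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.

Chen, J. and Yuan, M. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951, 2024.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

Goldwasser, S., Kalai, Y., Peikert, C., and Vaikuntanathan, V. Robustness of the learning with errors assumption. *ICS*, 2010.

Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.

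Matsumoto, N. and Mazumdar, A. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *FOCS*, 2022.

Plan, Y. and Vershynin, R. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 2013.

Song, M. J., Zadik, I., and Bruna, J. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

Zhang, C. and Li, Y. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*, 2021.

Zhang, C., Shen, J., and Awasthi, P. Efficient active learning of sparse halfspaces with arbitrary bounded noise. *NeurIPS*, 2020.

Zhang, L., Yi, J., and Jin, R. Efficient algorithms for robust one-bit compressive sensing. *ICML*, 2014.
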